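# Orders of Spurious Granger Causality in Partially Observed Stochastic Dynamical Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

In a continuous-time system, μ-separation implies local independence, but the independence is usually lost when the system is sampled. We ask how much of it survives. For a stationary linear stochastic differential equation with any pattern of feedback and latent processes, we show that the conditional Granger causality index at sampling step $h$ is $O(h^{2k+1})$, where $k$ solves a shortest walk problem in the local independence graph. This order is exact for almost every drift matrix, and μ-separation is the statement $k\geq 1$. Blocked nodes do not contribute additively to $k$: they are charged in groups, according to a parity rule. The orders determine how fast one must sample to avoid evidence for spurious edges. They also distinguish graphs that have the same observable local independences.

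## 1 INTRODUCTION

Local independence graphs describe how the coordinates of a stochastic process influence each other (Didelez, 2008). Mogensen et al. (2018) proved that μ-separation in such a graph implies local independence for Itô processes. They also gave an algorithm that learns a partially observed system, up to Markov equivalence, from a local independence oracle. In motivating their theory they noted that sampling destroys the relevant zeros: a sparse drift matrix $B$ can have a dense transition matrix $e^{hB}$. Data from diffusions are nevertheless sampled, and the natural substitute for the oracle is then a test of Granger causality. This raises a quantitative question. *When a μ-separation holds, how large is the dependence that sampling creates, and can its size be read from the graph?*

That sampling creates dependence is classical (Sims, 1971), and its effect on noncausality was studied by Comte and Renault (1996) and Florens and Fougère (1996). Danks and Plis (2013) described the edges that appear under subsampling, and Solo (2015) showed how to compute Granger causality after it. Boeken and Mooij (2026) give graphical conditions for exact Granger noncausality in stochastic differential equations (SDEs). The closest quantitative results concern the first order in $h$. The Granger index is asymptotically linear in $h$ (Zhou et al., 2014; Barnett and Seth, 2017), and for linear SDEs the slope can be found from a Riccati equation (Barnett et al., 2025). Global Markov properties (Mogensen et al., 2018; Mogensen and Hansen, 2022) concern the vanishing of this first-order dependence. We know of no earlier result that gives the order of the index in a partially observed system once the slope is zero.

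We determine this order for every graph and every conditioning set. The proof uses an expansion over walks, in the tradition of trek rules and walk-sums (Sullivant et al., 2010; Malioutov et al., 2006), and evaluates each walk by aliasing sums of the kind used by Sims (1971). The reduction to a tree and the passage to almost all parameters follow the pattern of completeness proofs for d-separation (Meek, 1995). The main theorem is proved in Section 4, and the supplementary material supplies the remaining proofs of lemmas.

## 2 SAMPLED DYNAMICAL MODELS

Let $\mathcal D$ be a directed graph on a finite set $V$, with a loop at every node. Directed cycles are allowed. Let $\Theta$ be the set of real matrices $B$ whose eigenvalues have negative real parts and for which $B_{vu}=0$ unless $u\to v$. The set $\Theta$ is open in the space of matrices with this zero pattern. It is also connected: $B-tI\in\Theta$ for $t\geq0$, and for large $t$ this matrix lies in the convex set of strictly diagonally dominant matrices with negative diagonal.

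Fix $\sigma_v>0$ for $v\in V$. For $B\in\Theta$, let $(X_t)_{t\in\mathbb R}$ be the stationary solution of
$$dX_t=BX_t\,dt+\operatorname{diag}(\sigma)\,dW_t,$$
where $W$ is a standard Brownian motion. The drift of coordinate $\beta$ at time $0$ is $\lambda^\beta=(BX_0)_\beta$. Its sampled counterpart is
$$\lambda^{h,\beta}=h^{-1}E(X_h^\beta-X_0^\beta\mid X_s,\ s\leq0)=\sum_{\gamma\in V}\kappa_\gamma(h)X_0^\gamma,\qquad \kappa_\gamma(h)=\sum_{j\geq1}\frac{h^{j-1}}{j!}(B^j)_{\beta\gamma}.\tag{1}$$
For $S\subseteq V$, let $\mathcal G_h^S$ be the σ-algebra generated by $X^v_{-jh}$ for $v\in S$ and $j=0,1,\dots$.

**Definition 1.** For disjoint $A,C\subseteq V$ and $\beta\in V$, the *sampled local dependence* is
$$\Delta_h=\Delta_h(A,\beta\mid C)=\operatorname{Var}(\lambda^{h,\beta}\mid\mathcal G_h^C)-\operatorname{Var}(\lambda^{h,\beta}\mid\mathcal G_h^{A\cup C}).$$
For $\beta\in C$, the *Granger index* (Geweke, 1984) is
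$$F_h=\log\frac{\operatorname{Var}(X_h^\beta\mid\mathcal G_h^C)}{\operatorname{Var}(X_h^\beta\mid\mathcal G_h^{A\cup C})}.$$

The variable $X_h^\beta-X_0^\beta-h\lambda^{h,\beta}$ is independent of the past and has variance $\sigma_\beta^2h+O(h^2)$. Hence
$$F_h=\sigma_\beta^{-2}\,h\,\Delta_h\,(1+O(h)).\tag{2}$$

**Lemma 2.** The function $(h,B)\mapsto\Delta_h$ extends to $h=0$ and is real analytic at every point of $[0,\infty)\times\Theta$.

Along $h=2^{-n}$, the sampled histories increase to the continuous ones. Thus $\Delta_0=0$ says exactly that $\beta$ is locally independent of $A$ given $C$, with histories reaching back to $-\infty$.

Table 1 shows some consequences of our main theorem. In rows 4 to 6, a second conditioned mediator gains four powers of $h$, while a third gains none. In the last two rows, adding a latent parent of $\beta$ alone destroys an exact independence.

| | Graph | Order of $F_h$ |
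|---|---|---|
| 1 | $\alpha\to u\to\beta$ | $h$ |
| 2 | $\alpha\to c\to\beta$ | $h^3$ |
| 3 | $\alpha\to c\to u\to\beta$ | $h^5$ |
| 4 | $\alpha\to c_1\to c\leftarrow u\to\beta$ | $h^5$ |
| 5 | $\alpha\to c_1\to c_2\to c\leftarrow u\to\beta$ | $h^9$ |
| 6 | $\alpha\to c_1\to c_2\to c_3\to c\leftarrow u\to\beta$ | $h^9$ |
| 7 | $\alpha\to c_1\to c_2\to u'\to c_3\to c_4\to c\leftarrow u\to\beta$ | $h^{13}$ |
| 8 | $\alpha\leftarrow c\to\beta$ | $F_h=0$ |
| 9 | $\alpha\leftarrow c\to\beta\leftarrow u$ | $h^5$ |

Table 1: Orders for almost every $B$. Here $A=\{\alpha\}$, the set $C$ consists of $\beta$ and the nodes $c,c_i$, and $u,u'$ are latent. Loops are not drawn.

## 3 ORDERS OF SEPARATION

### 3.1 WEIGHTED WALKS

A walk may repeat nodes, so we distinguish its *positions* from its nodes. An inner position is a *collider* if both adjacent edges have heads there, and a *non-collider* otherwise.

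A nontrivial walk from $\alpha\notin C$ to $\beta$ is *μ-connecting* given $C$ if its last edge has a head at $\beta$, its non-colliders lie outside $C$, and its colliders are ancestors of $C$. If there is no such walk, $\beta$ is *μ-separated* from $\alpha$ given $C$. One may equivalently require the colliders to lie in $C$ (Mogensen and Hansen, 2020, Proposition 3.3).

Except when we speak of μ-connection, walks below do not use loops and may be trivial. Fix $C$. A walk is *admissible* if its endpoints are outside $C$ and its colliders are in $C$. A position is *blocked* if it is a non-collider in $C$.

**Definition 3** (Weight)**.** A *segment* of a walk is a set of $q\geq1$ consecutive non-collider positions. Its *price* $p(q)$ is the smallest even integer greater than $q$. The *weight* $w(\omega)$ of a walk $\omega$ is the least total price of a family of segments covering all its blocked positions.

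Thus $p(1)=2$, $p(2)=p(3)=4$ and $p(4)=p(5)=6$. It can pay to cover an unblocked position. In row 7 of Table 1, one segment from $c_1$ to $c_4$ costs $6$, while two segments avoiding $u'$ cost $8$. Since $p$ is nondecreasing, a subwalk never weighs more than the walk.

**Definition 4** (Order of separation)**.** For $\alpha,\gamma\notin C$, let $m(\alpha,\gamma)$ be the least weight of an admissible walk between them. For $\gamma\neq\beta$, let $d(\gamma,\beta)$ be the length of a shortest directed path from $\gamma$ to $\beta$, and put $d(\beta,\beta)=1$. Define
$$k(\alpha,\beta\mid C)=\min_{\gamma\notin C}\{m(\alpha,\gamma)+d(\gamma,\beta)-1\},\qquad k(A,\beta\mid C)=\min_{\alpha\in A}k(\alpha,\beta\mid C).\tag{3}$$
A minimum over the empty set is $\infty$.

Successive positions in a segment cost $2,2,0,2,0,\dots$. To compute $m$, it is therefore enough to remember the current node, the last edge mark, and whether a segment of odd or even size is open. This is a shortest path problem with $O(|V|)$ states.

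**Lemma 5.** Let $\alpha\notin C$.

(i) $k(\alpha,\beta\mid C)\geq1$ if and only if $\beta$ is μ-separated from $\alpha$ given $C$.

(ii) In that case, $k(\alpha,\beta\mid C)=1$ if and only if some parent $c\in C$ of $\beta$ is not μ-separated from $\alpha$ given $C$.

### 3.2 REDUCED WALKS

An admissible walk is *reduced* if it arises from a path by inserting a *detour* at each collider $x\notin C$ of the path. A detour follows a directed path from $x$ to its first node in $C$ and returns the same way. The detours must be disjoint from each other and meet the main path only at their starting nodes.

The edges of a reduced walk form a tree. Its endpoints occur only once on the walk, and its collider-free subwalks have distinct nodes.

**Lemma 6.** For every admissible walk $\omega$, there is a reduced walk with the same endpoints that uses only edges of $\omega$ and has weight at most $w(\omega)$. Within its own tree, a reduced walk is the unique shortest admissible walk from its first node to its last.

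## 4 SAMPLED LOCAL INDEPENDENCE

**Theorem 7.** Let $A,C\subseteq V$ be disjoint, let $\beta\in V$, and put $k=k(A,\beta\mid C)$.

If $k<\infty$, there is a real analytic function $\eta:\Theta\to[0,\infty)$, positive outside a Lebesgue null set, such that for every $B\in\Theta$,
$$\Delta_h=\eta(B)h^{2k}+O(h^{2k+1})\qquad(h\to0).$$
If moreover $\beta\in C$, then
$$F_h=\sigma_\beta^{-2}\eta(B)h^{2k+1}+O(h^{2k+2}).$$
If $k=\infty$, these quantities vanish for all $h>0$ and all $B\in\Theta$.

Dividing $X^v$ by $\sigma_v$ maps $\Theta$ linearly onto itself and divides $\Delta_h$ by $\sigma_\beta^2$. In all proofs we therefore take $\sigma_v=1$. We first work near diagonal matrices and then use Lemma 2.

### 4.1 AN EXPANSION OVER WALKS

Write $B=-\operatorname{diag}(a)+N$, where $a_v>0$ and $N$ has zero diagonal. On $\mathcal H=L^2((-\infty,0])$, define $e_a(t)=e^{at}$ and
$$(G_af)(t)=\int_{-\infty}^te^{-a(t-s)}f(s)\,ds,\qquad (G_a^*f)(t)=\int_t^0e^{-a(s-t)}f(s)\,ds.$$
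Define the projection $P_a$ on each cell $I=(-(j+1)h,-jh]$ by
$$P_af=e_a\,\frac{\int_Ie_af}{\int_Ie_a^2}.$$
For a node $v$, write $e_v,G_v,G_v^*$ for these objects with parameter $a_v$. Put $P_v=P_{a_v}$ if $v\in A\cup C$, and $P_v=0$ otherwise. Let $Q_v=I-P_v$. Note that $Q_ve_v=0$ for $v\in A\cup C$.

The *amplitude* of a walk $\omega$ through $v_0,\dots,v_n$ is
$$f_\omega=P_{v_n}Z_nO_{n-1}\cdots Z_1O_0\,e_{v_0}.$$
Here $O_i=-P_{v_i}$ at colliders and $O_i=Q_{v_i}$ at other positions. The operator $Z_i$ is $G_{v_{i-1}}$ for an edge $v_{i-1}\to v_i$ and $G^*_{v_i}$ for an edge $v_{i-1}\leftarrow v_i$. The amplitude is zero unless all colliders lie in $A\cup C$. Let $N^\omega$ be the product of the entries of $N$ along $\omega$.

**Lemma 8.** Fix $a$. For $N$ in a neighborhood of zero that does not depend on $h$,
$$\Delta_h=\langle f,Mf\rangle,\qquad f=(f^\alpha)_{\alpha\in A},\qquad f^\alpha=\sum_{\gamma\notin C}\kappa_\gamma(h)\sum_{\omega\text{ from }\gamma\text{ to }\alpha}N^\omega f_\omega.\tag{4}$$
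The operator $M$ is a power series in $N$ with constant term $I$, and each coefficient is bounded uniformly in $h$.

*Proof.* Let $G,P,Q$ be the block diagonal operators on $\mathcal H^V$, and let $K=NG$. Put $dY=dW+NX\,dt$ and $Y(g)=\int g\cdot dY$, and define $W(g)$ likewise. Then $X^v_t=\int_{-\infty}^te^{-a_v(t-s)}dY^v_s$, so $W(g)=Y((I-K^*)g)$. For small $N$, the covariance operator of $Y$ is therefore
$$\Lambda=(I-K)^{-1}(I-K^*)^{-1}.$$
The samples generating $\mathcal G_h^{A\cup C}$ span $Y(\operatorname{ran}P)$. Let $e$ equal $e_\gamma$ in coordinate $\gamma$ and zero elsewhere, so that $X_0^\gamma=Y(e)$. By Gaussianity,
$$E(X_0^\gamma\mid\mathcal G_h^{A\cup C})=Y(g),\qquad\text{where } Qg=0\text{ and }P\Lambda(e-g)=0.$$

Set $x=(I-K^*)^{-1}(e-g)$, $y=(I-K)^{-1}x$, $\varphi=e+K^*x$ and $\psi=Ky$. Then $x=\varphi-g$ and $y=\varphi+\psi-g$. Since $Py=0$ and $Qg=0$,
$$g=P(\varphi+\psi),\qquad \varphi=e+K^*(Q\varphi-P\psi),\qquad \psi=KQ(\varphi+\psi).$$
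For $\|K\|<1/2$, iteration solves the last two equations and expresses $g^v$ as the sum of $N^\omega f_\omega$ over walks from $\gamma$ to $v$. In this iteration $\psi$ collects the walks that end with a head, and $\varphi$ collects the others. If $\gamma\in C$, then $Q_\gamma e_\gamma=0$, so the $A$-coordinates of $g$ vanish.

By (1), $E(\lambda^{h,\beta}\mid\mathcal G_h^{A\cup C})$ is thus $Y(f)$ plus a $\mathcal G_h^C$-measurable variable. Hence $\Delta_h=\operatorname{Var}(Y(f)\mid\mathcal G_h^C)$. This is (4), with $M$ the Schur complement of the $C$-block of $P\Lambda P$ on $\operatorname{ran}P$. Writing $K^*=G^*N^T$, we have $\|\Lambda-I\|\leq1/2$ on a complex ball of matrices $N$ that is independent of $h$. Cauchy's estimates bound the coefficients of $M$. □

### 4.2 THE ORDER OF A WALK

The next two lemmas explain Definition 3.

**Lemma 9.** Fix $a$. For every walk $\omega$ from a node outside $C$ to a node in $A$, we have $\|f_\omega\|=O(h^{w(\omega)})$.

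**Lemma 10.** Let $A=\{\alpha\}$, and let $\omega$ be a reduced walk from $\gamma$ to $\alpha$. If the $a_v$ are pairwise distinct, then
$$h^{-w(\omega)}f_\omega=\sum_{v\text{ on }\omega}\xi_v(h)P_\alpha e_v,$$
with scalars $\xi_v(h)$ that are bounded as $h\to0$. For some choice of pairwise distinct positive $a_v$, the scalar $\xi_\gamma(h)$ has a nonzero limit.

### 4.3 PROOF OF THEOREM 7

By Lemma 2, we can write $\Delta_h=\sum_j\eta_j(B)h^j$ for small $h$, with each $\eta_j$ analytic on $\Theta$. Let $f_\nu(h)$ be the coefficient of the monomial $N^\nu$ in $f$. It involves only finitely many walks.

*Upper bound.* By (1), each coefficient of $\kappa_\gamma$, viewed as a series in $N$, is $O(h^{d(\gamma,\beta)-1})$. A walk contributing to (4), stopped at its first visit to $A$, is admissible. Its weight is thus at least $\min_{\alpha\in A} m(\alpha,\gamma)$. Lemma 9 gives $f_\nu=O(h^k)$ for every $\nu$, and $f=0$ if $k=\infty$.

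By Lemma 8, every coefficient of $\Delta_h$ as a series in $N$ is $O(h^{2k})$. For $j<2k$, the Taylor series of $\eta_j$ in $N$ therefore vanishes at every diagonal matrix in $\Theta$. Since $\Theta$ is connected, $\eta_j\equiv0$. If $k=\infty$, analyticity in $h$ gives $\Delta_h=0$ for all $h$.

For $k<\infty$ it remains to show that $\eta=\eta_{2k}$ is not identically zero. Its zero set is then null by analyticity, and (2) gives the claim about $F_h$.

*Reduction to one monomial.* As $\Delta_h$ increases with $A$, we may take $A=\{\alpha\}$, with $\alpha$ attaining the minimum in (3). It suffices to find $a$ and $\nu$ for which $f_\nu$ is not $o(h^k)$.

Indeed, fix such an $a$, let $n$ be the least degree of such a monomial, and let $f_{[n]}$ be the part of $f$ of degree $n$. By (4), the part of $\Delta_h$ of degree $2n$ is $\|f_{[n]}\|^2+o(h^{2k})$. If $\eta_{2k}\equiv0$, then $f_{[n]}=o(h^k)$ for every real $N$. By polynomial interpolation all its coefficients are $o(h^k)$, a contradiction.

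*Choice of the monomial.* Call $\gamma\notin C$ *optimal* if it attains the minimum in (3). Let $m^*$ be the largest value of $m(\alpha,\gamma)$ among optimal nodes, and let $\Gamma$ be the set of optimal nodes with this value. All nodes in $\Gamma$ have the same distance $d^*=k+1-m^*$ to $\beta$.

Suppose first that $\beta\notin\Gamma$. Then $\beta$ is not optimal, because $d(\beta,\beta)=1$ is the smallest possible distance. Take a shortest admissible walk of weight $m^*$ from $\Gamma$ to $\alpha$. Its first node $\gamma$ is its only node in $\Gamma$. Lemma 6 replaces it by a reduced walk $\omega$ of weight $m^*$, with tree $\mathcal T$. Among the shortest directed paths from $\gamma$ to $\beta$, choose $\pi$ with the fewest edges outside $\mathcal T$. Put $N^\nu=N^\omega N^\pi$.

Up to $o(h^k)$, the coefficient $f_\nu$ is a sum of terms
$$\frac{h^{d(\gamma',\beta)-1}}{d(\gamma',\beta)!}\,f_{\omega'}.$$
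Here $\gamma'$ is optimal, $\omega'$ is a contributing walk from $\gamma'$ to $\alpha$ of weight $m(\alpha,\gamma')$, and $N^{\omega'}N^{\pi'}=N^\nu$ for a shortest directed path $\pi'$ from $\gamma'$ to $\beta$. There are two kinds of terms.

- If $\gamma'\in\Gamma$, then $\gamma'=\gamma$, since no other node of $\omega$ or $\pi$ is in $\Gamma$. The choice of $\pi$ forces $\omega'$ to lie in $\mathcal T$, and $\omega'$ has the same length as $\omega$. Lemma 6, applied to $\omega'$ up to its first visit to $\alpha$, gives $\omega'=\omega$. Hence also $\pi'=\pi$.
- If $\gamma'\notin\Gamma$, then $w(\omega')<m^*=m(\alpha,\gamma)$. So $\omega'$ does not visit $\gamma$, and the term does not depend on $a_\gamma$.

With $\theta=1/d^*!$, we have shown that
$$f_\nu=\theta h^{d^*-1}f_\omega+(\text{terms not depending on }a_\gamma)+o(h^k).\tag{5}$$

If $\beta\in\Gamma$, take $\gamma=\beta$, a reduced walk $\omega$ of weight $m^*$ from $\beta$ to $\alpha$, and $N^\nu=N^\omega$. Now $d^*=1$ and $\kappa_\beta=-a_\beta+O(h)$. For $\gamma'=\beta$ we again get $\omega'=\omega$. For another $\gamma'\in\Gamma$, the path $\pi'$ uses up the only edge of $\omega$ at $\beta$, so $\omega'$ avoids $\beta$. Nodes outside $\Gamma$ are treated as before. Thus (5) holds with $\theta=-a_\beta$.

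*Conclusion.* Choose $a$ as in Lemma 10. Obtain $a'$ from $a$ by changing $a_\gamma$ to a positive value different from all the $a_v$. Suppose $f_\nu=o(h^k)$ at both $a$ and $a'$. Subtract the two instances of (5), divide by $h^k$, and apply Lemma 10. Since $P_\alpha e_v\to e_v$, a linear combination of finitely many fixed, distinct exponentials tends to zero, while the coefficient of $e_{a_\gamma}$ does not. This contradicts their linear independence. □

## 5 CONSEQUENCES FOR LEARNING

### 5.1 SAMPLING RATES

For almost every $B$ and all sufficiently small $h$, Theorem 7 and Lemma 5 show that $\Delta_h<h$ holds exactly for the μ-separated triples. They also give the rate at which misleading evidence accumulates.

Let $\beta\in C$. The expected log-likelihood ratio between the one-step predictive distributions of $X^\beta$ with and without $A$ is $F_h/2$. Over a period of length $T$, and for almost every $B$, it adds up to
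$$\frac{T}{2h}F_h\sim\frac{\eta(B)}{2\sigma_\beta^2}\,Th^{2k}.$$
Under μ-separation this tends to zero whenever $Th^2\to0$. Row 2 of Table 1 shows that the condition cannot be weakened in general. If $C$ contains no parent of $\beta$ other than $\beta$ itself, then $Th^4\to0$ suffices. These statements concern the true predictors and do not include the error of estimating them.

### 5.2 BEYOND MARKOV EQUIVALENCE

The dependence created by sampling also carries causal information. The following is immediate from Theorem 7 and Lemma 5.

**Corollary 11.** Suppose that $\beta\in C$ is μ-separated from $\alpha\notin C$ given $C$. Let $C_\alpha$ be the set of nodes in $C$ that are not μ-separated from $\alpha$ given $C$. If $C_\alpha$ contains a parent of $\beta$ in $\mathcal D$, then $F_h$ has exact order $h^3$ for almost every $B$. Otherwise $F_h=O(h^5)$ for every $B$.

The set $C_\alpha$ depends only on separations among observed nodes, whereas the parent relation refers to the full graph. Thus rows 2 and 3 of Table 1 detect a latent mediator that no observed local independence reveals.

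For a second example, let $\mathcal D_1$ have edges $\alpha\to c\to x\to\beta$ and $x\leftarrow u\to\beta$, with $u$ latent. Let $\mathcal D_2$ have the additional edge $c\to\beta$. In a μ-connecting walk, this edge can be replaced by $c\to x\to\beta$ if $x\notin C$, and by $c\to x\leftarrow u\to\beta$ if $x\in C$. The two graphs also have the same ancestors, so they have the same observed separations. Hence $c\to\beta$ is a dashed, or undecided, edge in the equivalence graph learned by Mogensen et al. (2018).

For $C=\{c,x,\beta\}$ we have $C_\alpha=\{c\}$. The generic order of $F_h$ is $h^5$ in $\mathcal D_1$ and $h^3$ in $\mathcal D_2$. By Corollary 11, a cubic index establishes the undecided edge.

## 6 CONCLUSION AND DISCUSSION

For linear SDEs, μ-separation is the first level of an integer-valued notion of separation. That integer bounds the dependence left after sampling for every drift matrix, and gives its exact order for almost every one. Formula (3) reflects two sources of error. Predicting one step ahead accounts for the directed distance, and reconstructing the present from a sampled past accounts for the even weight.

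Our proof uses linearity, independent noises and equidistant sampling. We do not know whether the same orders hold for smooth nonlinear drifts. It also remains open to characterize the graphs that have the same orders on a given set of observed nodes.

# SUPPLEMENTARY MATERIAL

## A PROOF OF LEMMA 2

We use the following standard fact (Anderson and Moore, 1979; Lancaster and Rodman, 1995). Consider the algebraic Riccati equation of a Kalman filter, in discrete or continuous time, for a detectable system with positive definite state and observation noise covariances. It has a unique positive semidefinite solution. This solution is positive definite, and its closed-loop matrix is stable. In particular, the linearization of the equation at the solution, a Stein or Lyapunov operator, is invertible.

Let $S\subseteq V$ and $U=V\setminus S$. By (1), it suffices to prove analyticity of $\Pi=\operatorname{Var}(X_0^U\mid\mathcal G_h^S)$. Put
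$$\Phi=e^{hB},\qquad\Sigma=\int_0^he^{sB}e^{sB^T}ds,\qquad\Xi=\Phi_{VU}\Pi\Phi_{VU}^T+\Sigma.$$
By stationarity,
$$\Pi=\Xi_{UU}-\Xi_{US}\Xi_{SS}^{-1}\Xi_{SU}.\tag{6}$$
After decorrelating the noises, this is the Riccati equation with transition matrix $\Phi_{UU}-\Sigma_{US}\Sigma_{SS}^{-1}\Phi_{SU}$ and observation matrix $\Phi_{SU}$. Both noise covariances are positive definite because $\Sigma$ is. An unobservable eigenvector, extended by zero, is an eigenvector of the stable matrix $\Phi$, so the system is detectable. Uniqueness and the analytic implicit function theorem give analyticity for $h>0$.

Near $h=0$, treating $\Pi$ as a free variable, we have
$$\Xi_{SS}=hI+O(h^2),\qquad\Xi_{US}=h\Pi B_{SU}^T+O(h^2),$$
$$\Xi_{UU}=\Pi+h(B_{UU}\Pi+\Pi B_{UU}^T+I)+O(h^2).$$
Subtract $\Pi$ from both sides of (6) and divide by $h$. The resulting equation is analytic at $h=0$, where it reads
$$B_{UU}\Pi+\Pi B_{UU}^T+I-\Pi B_{SU}^TB_{SU}\Pi=0.$$
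This continuous-time system is detectable by the same argument, since $B$ is stable. The implicit function theorem gives an analytic, positive definite solution near $(0,B)$. For $h>0$ it solves (6), so it is the conditional covariance. □

## B PROOFS OF LEMMAS 5 AND 6

*Proof of Lemma 5.* Take a μ-connecting walk with all colliders in $C$. Its last edge is $\gamma\to\beta$, possibly a loop, with $\gamma\notin C$. Delete this edge. Every remaining loop is at a node outside $C$, so the position carrying its head is an endpoint or has a tail on its other edge. Contracting the loop therefore creates no collider. We obtain $m(\alpha,\gamma)=0$, and hence $k=0$. Conversely, appending $\gamma\to\beta$ to an admissible walk of weight zero gives a μ-connecting walk. This proves (i).

Weights are even, so $k=1$ requires $m(\alpha,\gamma)=0$ and a path $\gamma\to c\to\beta$. If $c\notin C$, then $m(\alpha,c)=0$ and $k=0$. Thus $c\in C$, and $k(\alpha,c\mid C)=0$. Conversely, $k(\alpha,c\mid C)=0$ and $c\to\beta$ imply $k(\alpha,\beta\mid C)\leq1$. Now apply (i). □

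*Proof of Lemma 6.* Work in the graph formed by the edges of $\omega$, and let $\delta(x)$ be the directed distance from $x$ to $C$, with $\delta=0$ on $C$. Among walks with the given endpoints and weight at most $w(\omega)$, minimize
$$\text{length}+\sum_{\text{colliders }x}\delta(x).\tag{7}$$
The minimum is finite, because $\omega$ is a candidate.

Suppose that a node $v$ occurs at positions $i<l$ of a minimizer, and delete the part between them. If the merged position is blocked, one of the two old positions was blocked. If it is a collider although neither old position was, then the deleted part begins and ends with tails. In that case the deleted part contains a directed walk, with fewer than $l-i$ edges, from $v$ to a collider $x$. So $\delta(v)<\delta(x)+l-i$, and no segment contained both $i$ and $l$.

In every case (7) decreases, and the surviving non-collider positions of each old segment are consecutive. The weight therefore does not increase, a contradiction. Thus the minimizer is a path.

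For each collider $x\notin C$ of this path, choose a shortest directed path $\pi_x$ to $C$. If $\pi_x$ meets the path at $y\neq x$, replace the part between $x$ and $y$ by the corresponding part of $\pi_x$. If two paths $\pi_x,\pi_{x'}$ meet at a node $y$ off the path, replace the part between $x$ and $x'$ by $x\to\cdots\to y\leftarrow\cdots\leftarrow x'$.

Neither operation creates a blocked position. Neither splits a segment, since $x$ was a collider. In both, the added edges are offset by the decrease of the sum in (7), and at least one old edge is removed. Both therefore contradict minimality. Inserting the $\pi_x$ as detours gives the required reduced walk.

Finally, an admissible walk between the same endpoints within the tree must cross every edge of the main path. To pass a collider $x\notin C$ of that path, it must enter the detour at $x$. The deepest position it reaches there is a collider, and hence lies in $C$. So it crosses every detour edge at least twice. The reduced walk is the only walk attaining these counts. □

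## C PROOFS OF LEMMAS 9 AND 10

### C.1 Modes and blocks

Let $\operatorname{Re}z>0$ and $z_j=z+2\pi\mathrm ij/h$ for $j\in\mathbb Z$. Consider functions $f=\sum_jx_je_{z_j}$ with $x\in\ell^2$, that is, products of $e_z$ with locally square integrable $h$-periodic functions. Put $R_a(y)=(a+y)^{-1}$ and $L_a(y)=(a-y)^{-1}$. For $\operatorname{Re}a>0$, $a\neq z$ and small $h$,
$$\begin{aligned}
G_af&=\sum_jR_a(z_j)x_je_{z_j},\\
G_a^*f&=\sum_jL_a(z_j)x_je_{z_j}-\Big(\sum_jL_a(z_j)x_j\Big)e_a,\\
P_af&=\frac{\sum_jR_a(z_j)x_j}{\sum_jL_a(z_j)R_a(z_j)}\sum_jL_a(z_j)e_{z_j}.
\end{aligned}\tag{8}$$
For complex $a$, the operators are defined by the formulas of Section 4.1, without conjugation.

The first two identities follow by integration. For the third, note that $P_a$ has rank one on this space of functions. Its range is spanned by the function equal to $e_a$ on $(-h,0]$, whose coefficients are proportional to $L_a(z_j)$. The integrals $\int_{-h}^0e_ae_{z_j}$ are proportional to $R_a(z_j)$. The identity $P_a^2=P_a$ fixes the constant.

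We call the second term of $G_a^*f$ a *restart*, since the calculation continues from it with $z=a$.

Let $\omega$ end at $\alpha\in A$. Both lemmas are immediate for trivial walks. A nontrivial walk has amplitude zero if it starts in $A$ or has a collider outside $A\cup C$, so we exclude these cases. Then $O_0=I$.

Expand $f_\omega$ by choosing one of the two terms at each $G^*$. A restart at an inner position in $A\cup C$ contributes nothing, since $Q_ve_v=0$. For each remaining choice, cut the walk at its colliders and restarts into *blocks*. Within a block, $z$ is constant. By (8), the term is, up to sign, the product of:

- a scalar for each block, described below;
- the factor $\big(\sum_jL_{a_v}(z_j)R_{a_v}(z_j)\big)^{-1}$ for each collider $v$, which tends to $a_v^2-z^2$;
- the vector $(a_\alpha+z)P_\alpha e_z$, or $P_\alpha e_\alpha$ if the last position is a restart.

Label the first position of a block $0$, its inner positions in $A\cup C$ as $1,\dots,r$, and its last position $r+1$. Let $L_i,R_i$ be the functions $L_a,R_a$ for the parameter at label $i$, with two exceptions. If the block begins the walk or follows a restart, replace $L_0(z_j)$ by $1_{\{j=0\}}$. If it ends in a restart, put $R_{r+1}=1$.

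For $i\leq l$, let $g_{il}$ be the product of $L_i$, $R_l$ and the multipliers in (8) of the edges between labels $i$ and $l$. Put $s_{il}=\sum_jg_{il}(z_j)$. Writing $Q=I-P$ at labels $1,\dots,r$ shows that the scalar of the block is
$$\sum_{n\geq0}\ \sum_{0<i_1<\dots<i_n<r+1}(-1)^n\,\frac{s_{0i_1}s_{i_1i_2}\cdots s_{i_n,r+1}}{s_{i_1i_1}\cdots s_{i_ni_n}},\tag{9}$$
where the term with $n=0$ is $s_{0,r+1}$.

Define an upper triangular matrix $\rho$ by $\rho_{il}=s_{il}/g_{il}(z)-1$, except that $\rho_{00}=\rho_{r+1,r+1}=0$. Let $J$ be the upper triangular matrix of ones. The factors $g_{il}(z)$ in (9) telescope to $g_{0,r+1}(z)$. By the formula for the inverse of a triangular matrix, (9) equals
$$-g_{0,r+1}(z)\,\big((J+\rho)^{-1}\big)_{0,r+1}.$$
The matrix $J^{-1}$ has $1$ on the diagonal, $-1$ directly above it, and zeros elsewhere. We show below that $\rho=O(h^2)$, so the Neumann series gives
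$$\big((J+\rho)^{-1}\big)_{0,r+1}=\sum_{n\geq0}\sum(-1)^{n+t}\rho_{i_1l_1}\cdots\rho_{i_nl_n}.\tag{10}$$
The inner sum is over intervals of labels $[i_1,l_1],\dots,[i_n,l_n]$ for which each gap
$$i_1,\quad i_2-l_1,\quad\dots,\quad r+1-l_n$$
is $0$ or $1$, and $t$ is the sum of the gaps. For $n=0$ the single gap is $r+1$. **In every term, the intervals cover all of $1,\dots,r$.**

It remains to estimate $\rho_{il}$. If the block begins the walk or follows a restart, then $\rho_{0l}=0$. In all other cases, let $q$ count the positions of the walk from label $i$ to label $l$ inclusive, omitting the last if it is a restart. Then $g_{il}(y)=\pm\prod_{s=1}^{q+1}(y+b_s)^{-1}$, where each $b_s$ is plus or minus a parameter. With $x_s=z+b_s$ and $p=p(q)$,
$$\begin{aligned}
\rho_{il}&=\sum_{j\neq0}\prod_{s=1}^{q+1}\frac{x_s}{x_s+2\pi\mathrm ij/h}\\
&=(-1)^{q+1+p/2}\,\frac{2\zeta(p)}{(2\pi)^p}\Big(\prod_sx_s\Big)\Big(\sum_sx_s\Big)^{p-q-1}h^p+O(h^{p+2}),
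\end{aligned}\tag{11}$$
where $\zeta$ is the Riemann zeta function. To see this, expand in powers of $h/j$. The odd powers cancel between $j$ and $-j$, which is the source of the parity rule.

### C.2 Proof of Lemma 9

First give each position of $\omega$ its own complex parameter with positive real part, and assume these are pairwise distinct. Then (8) applies at every step.

Consider a nonzero term of (10), and remove the two end positions of the block from its intervals. What remains is a family of segments covering the blocked positions of the block. By (11) and monotonicity of $p$, the term is $O(h^{w'})$, where $w'$ is the weight of the block. The terms with $n$ factors sum to $O((\mathrm{const}\cdot h^2)^n)$, so the whole series is $O(h^{w'})$.

No blocked position is the end of a block. The weights of the blocks therefore add up to at least $w(\omega)$. All other factors are bounded, so $\|f_\omega\|=O(h^{w(\omega)})$, uniformly on compact sets of pairwise distinct parameters.

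The actual parameters may coincide. For small $h$, however, $f_\omega$ is a holomorphic function of the position parameters in a fixed neighborhood of their actual values. It equals its average over a torus centered at those values. If the radii are small and pairwise different, the parameters are pairwise distinct everywhere on the torus. The uniform bound thus passes to the center. □

### C.3 Proof of Lemma 10

On a reduced walk, $\gamma$ and $\alpha$ occur once, and each node is reached against the direction of an edge at most once. Distinct node parameters therefore ensure $a\neq z$ wherever (8) needs it. Collecting terms by their final value of $z$ gives the stated expansion, and the estimate in C.2 shows that the $\xi_v$ are bounded.

Only the term without restarts contributes to $\xi_\gamma$. In that term $z=a_\gamma$, the blocks are separated by colliders, and their weights add up to exactly $w(\omega)$. The inner labels are exactly the blocked positions.

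For a block of weight $w'$, the coefficient of $h^{w'}$ in (10) is a polynomial in $z$ and the $a_v$ with $v\neq\gamma$. The parameter $a_\gamma$ is absent because $\rho_{0l}=0$ in the first block. It suffices to show that each of these polynomials is nonzero. Their product then remains nonzero after substituting $z=a_\gamma$, and so it is nonzero at some pairwise distinct positive parameters. All other factors of $\xi_\gamma$ have nonzero limits there.

If $r=0$, the polynomial is $-1$. Otherwise, take a cheapest cover of the block and trim its segments so that they are disjoint and begin and end at blocked positions. This gives at least one term of (10) of order $h^{w'}$. We show that terms of this order cannot cancel when the polynomial is evaluated at $z=0$.

The block has distinct nodes and no colliders. It first runs against its edges to a *top* node and then along its edges, and either part may be empty. Put $b_v=-a_v$ before the top and $b_v=a_v$ from the top onward. An interval of the block has its own top $\tau$. Its constants in (11) are $a_\tau$, $-a_\tau$, and $b_v$ for its other nodes. At $z=0$, therefore,
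$$\prod_sx_s=-b_\tau^2\prod_{v\neq\tau}b_v,\qquad\sum_sx_s=\sum_{v\neq\tau}b_v,$$
with $v$ ranging over the interval. The sum enters (11) only when $q$ is even, and it is then nonempty.

The leading coefficient of $\rho_{il}$ is thus $(-1)^{q+p/2}$ times a nonzero polynomial in the $b_v$ with positive coefficients. Every monomial of that polynomial contains exactly the nodes of the interval.

Consider a term of (10) of order $h^{w'}$ whose intervals contain $u$ unlabeled nodes in total. Its intervals overlap only at labeled nodes, so their sizes add up to $\sum q=(r+1-t)+n+u$. The sign of the term is therefore
$$(-1)^{n+t+\sum q+w'/2}=(-1)^{r+1+u+w'/2}.$$
Each monomial determines $u$, as the number of unlabeled nodes occurring in it. All contributions to a given monomial thus have the same sign, and the polynomial is nonzero. □
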